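# Stable ordering without eigengaps: the trade-off between stability, accuracy and partial supervision

Claude

*Autonomous unpublished manuscript*

**Abstract** Spectral ordering is stable when the Laplacian has large eigengaps, and partial supervision has been proposed as a means of enlarging them. We ask how stable an ordering can be on arbitrary data if it must also fit the data. Suppose that an expert places each of $n$ objects within $b$ positions, and that the expected ordering cost may exceed the best cost compatible with the expert by a factor $\alpha$. We measure stability by the expected Kendall distance between outputs per unit of relative change in the Laplacian. For $b\ge n^{\Omega(1)}$ and $\log^4 n\le\alpha\le b/100$, we prove that the best possible condition number has order $(b/n)\log n/\log\alpha$. The upper bound is attained by a randomized convex programming method, which needs no eigengap and keeps every object within $3b$ positions of the expert. The lower bound holds for every method, even on 0-1 data that can be seriated perfectly. We also prove that every deterministic method whose cost is within a factor $o(n)$ of the unrestricted optimum reverses a constant fraction of all pairs under some arbitrarily small perturbations.

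**Keywords** Spectral ordering · Seriation · Semi-supervised learning · Laplacian · Condition number · Semidefinite programming

## 1 Introduction

In this paper we study orderings of objects that fit the data and change little when the data are perturbed. A motivating task is the seriation of fossil sites. The similarities between sites come from noisy records of shared genera, and an expert supplies approximate ages.

Mavroeidis and Bingham [14] made stability the goal of this task. They mix the normalized data Laplacian, with weight $c$, with a Laplacian built from the expert's ordering, and they bound the condition number of the second eigenvector through the eigengaps of the mixture. Three issues remain. For general data their bound needs $c<1/3$, so that the expert outweighs the observations. It controls an eigenvector, whereas the output is a permutation. Finally, it does not say how well that permutation fits the data. The last point is essential, since a method that ignores the data is perfectly stable.

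We therefore fix the required quality of the ordering and ask for the smallest condition number that any method can have. Suppose that the expert is accurate to $b$ positions out of $n$ and that an approximation factor $\alpha$ is allowed. For $b\ge n^{\Omega(1)}$ and $\log^4n\le\alpha\le b/100$, the answer for relative perturbations of the Laplacian is, up to constant factors,

$$\frac bn\cdot\frac{\log n}{\log\alpha}.$$

The case $b=n$ is the unsupervised problem. The analysis leads to three conclusions.

- Eigengaps are not needed. One randomized method is both a polylogarithmic approximation and $O(\log n)$-Lipschitz in expected Kendall distance, on all nonnegative similarity matrices.
- In the range above, supervision improves the optimal condition number in proportion to its relative precision $b/n$.
- A fixed input ordering cannot replace randomization. A deterministic method that approximates the unrestricted optimum within a factor $o(n)$ has jumps of constant size.

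The main tool for the upper bound is a solver for semidefinite programs that is stable under relative perturbations of the objective. The lower bounds use a random walk on chains of subspaces and a theorem of Borsuk–Ulam type.

## 2 Distance based ordering with partial supervision

Let $W=(w_{ij})$ be a symmetric nonnegative similarity matrix on $n\ge2$ objects. Typically $W=X^TX$, where the rows of $X$ are features and the columns are objects. Let $D$ be the diagonal matrix of row sums of $W$, and let $\Delta=D-W$ be the Laplacian. An *ordering* is a permutation $r$ of $\{1,\dots,n\}$, with cost

$$Q_W(r)=\sum_{i<j}w_{ij}(r(i)-r(j))^2=r^T\Delta r.$$

Minimizing $Q_W$ is the NP-hard 2-SUM problem [8], of which spectral ordering [1] is a relaxation. Since distinct ranks differ by at least 1, we have $\operatorname{tr}\Delta\le2Q_W(r)$ for every $r$.

The supervision consists of an input ordering $\sigma$ and an integer $1\le b\le n$. An ordering is *admissible* if $|r(i)-\sigma(i)|\le b$ for all $i$. We write $\mathrm{OPT}_b(W)$ for the least cost of an admissible ordering.

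A *rule* maps $W$ and a random seed $\omega$ to an ordering $R(W,\omega)$. The rule may depend on $\sigma$ and $b$, but the distribution of the seed does not depend on $W$. The rule is *$\alpha$-accurate* if

$$\mathbb E\,Q_W(R(W,\omega))\le\alpha\,\mathrm{OPT}_b(W)\quad\text{for all }W.$$

We do not require the output to be admissible.

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\log$ is the natural logarithm.

## 3 Two factors that determine the stability of an ordering

For positive semidefinite matrices $A,A'$, let $d(A,A')$ be the least $\varepsilon\in[0,\infty]$ such that

$$e^{-\varepsilon}A\preceq A'\preceq e^{\varepsilon}A.$$

For similarity matrices we put $d(W,W')=d(\Delta,\Delta')$. Multiplying each similarity by a factor in $[e^{-\varepsilon},e^\varepsilon]$ gives distance at most $\varepsilon$. The distance can also be small when individual similarities change greatly, as in bootstrap sampling. Section 5.4 treats this case and additive perturbations.

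The Kendall distance $K(r,r')$ is the fraction of pairs on which two orderings disagree. Since an ordering and its reverse describe the same seriation, our lower bounds use the smaller quantity $K^\pm=\min(K,1-K)$.

The *condition number* of a rule is the least $\kappa$ such that

$$\mathbb E\,K(R(W,\omega),R(W',\omega))\le\kappa\,d(W,W')$$

whenever $d(W,W')$ is finite. Both runs use the same seed. Let $\kappa^*(n,b,\alpha)$ be the infimum of the condition numbers of all $\alpha$-accurate rules, regardless of their running time.

**Theorem 3.1** *There are absolute constants $c_0,C_0,n_0>0$ such that, for $n\ge n_0$, $b\le n$ and $\log^4n\le\alpha\le b/100$,*

$$c_0\,\frac bn\,\frac{\log b}{\log\alpha}\ \le\ \kappa^*(n,b,\alpha)\ \le\ C_0\,\frac bn\,\frac{\log n}{\log\alpha}.$$

Thus the attainable stability is governed by *the precision of the supervision* and *the required accuracy*. The upper bound is proved in Sect. 5 and the lower bound in Sect. 6.

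## 4 Elements of linear algebra and topology

We first recall two standard trace inequalities of Stroock–Varopoulos type.

**Lemma 4.1** *For positive definite $Z,Z'$ and $p>1$,*

$$\operatorname{tr}[(Z^{p-1}-Z'^{\,p-1})(Z-Z')]\ge\frac{4(p-1)}{p^2}\|Z^{p/2}-Z'^{\,p/2}\|_F^2,$$

$$\operatorname{tr}[(\log Z-\log Z')(Z-Z')]\ge4\|Z^{1/2}-Z'^{\,1/2}\|_F^2.$$

*Proof* For scalars, apply the Cauchy–Schwarz inequality to the integrals of $t^{p/2-1}$ and $t^{-1/2}$. For matrices with orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda_j',u_j')$, apply the scalar inequalities termwise in the identity

$$\operatorname{tr}[(f(Z)-f(Z'))(g(Z)-g(Z'))]=\sum_{i,j}\langle u_i,u_j'\rangle^2(f(\lambda_i)-f(\lambda_j'))(g(\lambda_i)-g(\lambda_j')).\qquad\square$$

For two orderings of $N$ objects, $|r(i)-r'(i)|$ is at most the number of discordant pairs containing $i$ (see [4]). Hence

$$\|r-r'\|^2\le(N-1)\|r-r'\|_1\le N(N-1)^2K(r,r').\tag{1}$$

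We also use two published results.

**Theorem 4.2** (Matrix Chernoff bound, can be found in [16]) *Let $A_1,A_2,\dots$ be finitely many independent random matrices of order at most $n$, with $0\preceq A_k\preceq\rho I$ and $\sum_k\mathbb EA_k=I$. For $0\le t\le1$,*

$$\Pr\Big(\Big\|\sum_kA_k-I\Big\|_2>t\Big)\le2n\,e^{-t^2/(3\rho)}.$$

**Theorem 4.3** (Dold, can be found in [13]) *Let $\Gamma$ be a nontrivial finite group. There is no continuous $\Gamma$-equivariant map from a $k$-connected $\Gamma$-space to a finite complex of dimension at most $k$ on which $\Gamma$ acts freely.*

## 5 Proposed ordering framework

The framework smooths the input ordering and then perturbs it by Gaussian vectors, one for each length scale. Their covariances are chosen by semidefinite programs, so that similar objects move together while few objects crowd around any point. We begin with the solver for these programs.

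### 5.1 A stable solver for semidefinite programs

Let $\mathcal K$ be a compact convex set of $n\times n$ positive semidefinite matrices of trace $n$, with $I\in\mathcal K$. We wish to minimize $\operatorname{tr}(HY)$ over $\mathcal K$, where $H$ is positive definite. Fix $\beta\ge1$, put $p=1+1/\beta$, and define

$$P_H(Y)=\operatorname{tr}\big[(H^{1/2}YH^{1/2})^p\big],\qquad P_H^*=\min_{\mathcal K}P_H,\qquad S(Y)=\operatorname{tr}(Y\log Y).$$

The function $P_H$ is convex. The function $S$ is strictly convex, with $0\le S\le n\log n$ on $\mathcal K$. Draw $\tau$ uniformly from $[0,1]$ and set

$$\theta=n^{1-\tau/\beta}\log n,\qquad Y(H,\tau)=\arg\min_{Y\in\mathcal K}\Big\{\theta\,\frac{P_H(Y)}{P_H^*}+S(Y)\Big\}.\tag{2}$$

The entropy term controls the movement of $Y^{1/2}$. The exponent $p$ supplies curvature where $H$ is large, which is where a relative perturbation is large in absolute terms. The random weight avoids values of $\theta$ at which the minimizer changes quickly.

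**Theorem 5.1** *For every $\tau$,*

$$\operatorname{tr}(H\,Y(H,\tau))\le2n^{2/\beta}\min_{Y\in\mathcal K}\operatorname{tr}(HY).$$

*Moreover, if $\varepsilon=d(H,H')\le1/10$, then*

$$\mathbb E\,\|Y(H,\tau)^{1/2}-Y(H',\tau)^{1/2}\|_F\le4\beta\varepsilon\sqrt n.$$

*Proof* The solution (2) is unchanged when $H$ is rescaled. Let $H_0,H_1$ be the multiples of $H,H'$ with $P^*_{H_0}=P^*_{H_1}=1$.

*Accuracy.* Comparing $Y=Y(H,\tau)$ with a minimizer of $P_{H_0}$ gives $\theta P_{H_0}(Y)\le\theta+n\log n$. So $P_{H_0}(Y)\le2n^{1/\beta}$, and Hölder's inequality gives

$$\operatorname{tr}(H_0Y)\le n^{1-1/p}P_{H_0}(Y)^{1/p}\le2n^{2/\beta}.$$

Every $Y'\in\mathcal K$ has $\operatorname{tr}(H_0Y')\ge P_{H_0}(Y')^{1/p}\ge1$. This proves the first claim.

*A path of programs.* Since $P_H(Y)=\operatorname{tr}[(Y^{1/2}HY^{1/2})^p]$, the function $P_H$ is monotone and homogeneous of degree $p$ in $H$. Hence $d(H_0,H_1)\le2\varepsilon$. For $t\in[0,1]$ put

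$$H_t=(1-t)H_0+tH_1,\qquad E_t=H_t^{-1/2}(H_1-H_0)H_t^{-1/2}.$$

Then $\|E_t\|_2\le e^{2\varepsilon}-1\le3\varepsilon$ and $P^*_{H_t}\le e^{2p\varepsilon}\le2$.

Fix $\theta$, and let $Y_t$ minimize $F_t=\theta P_{H_t}+S$ on $\mathcal K$. By uniqueness and compactness, $Y_t$ is continuous in $t$. It is positive definite, because at a singular matrix $S$ has derivative $-\infty$ in the direction of $I$. Thus all $Y_t$ lie in a compact convex set of positive definite matrices, on which $F_t(Y)$ is smooth in $(t,Y)$.

The optimality conditions at $s$ and $t$ give

$$\langle\nabla F_s(Y_t)-\nabla F_s(Y_s),Y_t-Y_s\rangle\le\langle\nabla F_s(Y_t)-\nabla F_t(Y_t),Y_t-Y_s\rangle.\tag{3}$$

Put $Z=H_s^{1/2}Y_sH_s^{1/2}$ and $Z'=H_s^{1/2}Y_tH_s^{1/2}$, and let

$$A=\|Z'^{\,p/2}-Z^{p/2}\|_F,\qquad B=\|Y_t^{1/2}-Y_s^{1/2}\|_F.$$

By Lemma 4.1, the left side of (3) is at least

$$\frac{4\theta(p-1)}{p}A^2+4B^2.\tag{4}$$

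The right side is $O(|t-s|\,\|Y_t-Y_s\|_F)$, and $\|Y_t-Y_s\|_F\le2\sqrt nB$. Therefore $Y_t$ and $Y_t^{1/2}$ are Lipschitz in $t$. The implied constants may depend on the instance, but they will disappear in the limit $t\to s$.

*The speed of the minimizer.* Let a dot denote the derivative in the parameter. By Taylor expansion, the right side of (3) equals

$$-(t-s)\big[\dot F_s(Y_t)-\dot F_s(Y_s)\big]+O(|t-s|^3).$$

With $V=H_s^{1/2}Y^{1/2}$ we have

$$\dot F_s(Y)=\theta p\operatorname{tr}\big[(V^TV)^{p-1}V^TE_sV\big]=\theta p\operatorname{tr}\big[E_s(H_s^{1/2}YH_s^{1/2})^p\big].$$

Write $Z'^{\,p}-Z^p=Z'^{\,p/2}(Z'^{\,p/2}-Z^{p/2})+(Z'^{\,p/2}-Z^{p/2})Z^{p/2}$ and apply the Cauchy–Schwarz inequality. Since $A=O(|t-s|)$, the right side of (3) is at most

$$6\varepsilon\theta p\,|t-s|\,A\sqrt{P_{H_s}(Y_s)}+O(|t-s|^3).$$

Combine this with (4), maximize over $A$, and use $p\le2$. This yields

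$$4B^2\le18\beta\varepsilon^2\,\theta P_{H_s}(Y_s)\,|t-s|^2+O(|t-s|^3).$$

Letting $t\to s$ and integrating, we obtain

$$\|Y_1^{1/2}-Y_0^{1/2}\|_F\le\varepsilon\int_0^1\sqrt{\tfrac92\,\beta\,\theta P_{H_s}(Y_s)}\;ds.\tag{5}$$

*Averaging over the weight.* Fix $s$. The function $\varphi(\theta)=\min_{\mathcal K}(\theta P_{H_s}+S)$ is concave, and $P_{H_s}(Y_s)$ is a supergradient at $\theta$. On the range of $\theta$ we have $0\le\varphi\le2\theta+n\log n\le3n\log n$. Changing variables from $\tau$ to $\theta$ gives

$$\mathbb E\,[\theta P_{H_s}(Y_s)]=\frac{\beta}{\log n}\int\varphi'(\theta)\,d\theta\le3\beta n.$$

By Jensen's inequality, the expectation of (5) is at most $\sqrt{27/2}\,\beta\varepsilon\sqrt n\le4\beta\varepsilon\sqrt n$. $\square$

### 5.2 Semi-supervised framework

If $\Delta=0$, the rule returns $\sigma$. Otherwise, let $M$ be the largest power of two not exceeding $b/\log_2(2b)$, and put $a=b/M$. The *scales* are $m=1,2,4,\dots,M$. There are at most $\log_2(2b)$ scales, and

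$$\log_2(2b)\le a\le2\log_2(2b).$$

The seed consists of $\tau$ and one standard Gaussian vector $\xi_m\in\mathbb R^n$ for each scale, all independent. The rule has three steps.

1. *Smooth the input ordering.* Let $\mathcal B=\{h\in\mathbb R^n:\|h-\sigma\|_\infty\le b\}$ and $\nu=\operatorname{tr}\Delta+\min_{h\in\mathcal B}h^T\Delta h$. Compute
$$h=\arg\min_{h\in\mathcal B}\Big\{\frac{h^T\Delta h}{\nu}+\frac{\|h-\sigma\|^2}{nb^2}\Big\}.$$

2. *Embed the objects at each scale.* Let $H=\Delta+n^{-3}(\operatorname{tr}\Delta)I$. Compute $Y_m=Y(H,\tau)$ by (2) over the set
$$\mathcal K_m=\{Y:\ 0\preceq Y\preceq mI,\ Y_{ii}=1\text{ for all }i\}.$$

3. *Sort.* Let $G=a\sum_m mY_m^{1/2}\xi_m$, and let $\psi(t)\in[0,b]$ be the distance from $t$ to $2b\mathbb Z$. Order the objects by
$$g(i)=h(i)+\psi(G(i)),$$
breaking ties by index.

Step 2 is a form of spectral embedding. If the unit diagonal were relaxed to $\operatorname{tr}Y=n$, the minimizer of $\operatorname{tr}(\Delta Y)$ would be supported on the lowest $\lceil n/m\rceil$ eigenvectors of $\Delta$. The unit diagonal prevents the embedding from concentrating on a few objects.

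### 5.3 Theoretical analysis of the framework

The analysis is organized as follows.

- Lemma 5.2 shows that the smoothed input ordering has low cost and is stable.
- Lemmas 5.3 and 5.4 show that the embeddings have low cost and separate the objects.
- Lemma 5.5 converts separation into a probability bound.
- Theorem 5.6 combines them into guarantees for the permutation.

Primes denote quantities computed from $W'$ with the same seed.

**Lemma 5.2** *We have $h^T\Delta h\le6\,\mathrm{OPT}_b(W)$. If $\varepsilon=d(W,W')\le1/10$, then $\|h-h'\|\le3\varepsilon b\sqrt n$.*

*Proof* Admissible orderings lie in $\mathcal B$, so $\nu\le3\,\mathrm{OPT}_b(W)$. The optimal value in Step 1 is at most 2, which gives the first claim.

Let $A=\Delta/\nu$, $A'=\Delta'/\nu'$ and $\delta=h-h'$. Then $d(A,A')\le2\varepsilon$. Hence $-3\varepsilon A\preceq A'-A\preceq3\varepsilon A$ and $h'^TAh'\le2e^{2\varepsilon}\le4$. Adding the two optimality conditions gives

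$$\delta^TA\delta+\frac{\|\delta\|^2}{nb^2}\le\delta^T(A'-A)h'\le6\varepsilon\sqrt{\delta^TA\delta}.$$

Therefore $\|\delta\|^2\le9\varepsilon^2nb^2$. $\square$

**Lemma 5.3** *At every scale, $m^2\operatorname{tr}(\Delta Y_m)\le24n^{2/\beta}\,\mathrm{OPT}_b(W)$.*

*Proof* Define a unit vector $\phi\in\ell^2(\mathbb Z)$ by $\phi(u)=\sqrt{2/(m+1)}\sin(\pi u/(m+1))$ for $1\le u\le m$, and $\phi(u)=0$ otherwise. Let $r$ be an optimal admissible ordering, and let $Y$ be the Gram matrix of the translates $\phi(\cdot-r(i))$.

The matrix $Y$ has unit diagonal and nonnegative entries, and its row sums are at most $\|\phi\|_1^2\le m$. So $Y\in\mathcal K_m$. Also,

$$\|\phi-\phi(\cdot-1)\|^2=2-2\cos\frac{\pi}{m+1}\le\frac{\pi^2}{m^2}.$$

The triangle inequality gives $m^2\operatorname{tr}(\Delta Y)\le\pi^2Q_W(r)$. Hence $m^2\operatorname{tr}(HY)\le\pi^2Q_W(r)+\operatorname{tr}\Delta\le12Q_W(r)$. Now apply Theorem 5.1 and $\Delta\preceq H$. $\square$

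Let $y_{m,i}$ be the $i$th column of $Y_m^{1/2}$. Let $v_i$ be the concatenation over $m$ of the vectors $am\,y_{m,i}$, and let $\xi$ be the concatenation of the $\xi_m$. Then $G(i)=\langle v_i,\xi\rangle$ and $\|v_i\|\le2b$.

**Lemma 5.4** *Let $U,T$ be disjoint sets of objects with $|U|\le3$. Let $d_k$ be the distance from $v_k$ to the linear span of $\{v_u:u\in U\}$. Then*

$$\sum_{k\in T}\frac1{d_k}\le16+\frac{2|T|}{b}.$$

*Proof* Since $\mathcal K_1=\{I\}$, every $k\notin U$ has $d_k\ge a$. At scale $m$, let $\Pi$ be the orthogonal projection onto the span of $\{y_{m,u}:u\in U\}$. Then

$$\sum_k\|\Pi y_{m,k}\|^2=\operatorname{tr}(\Pi Y_m)\le3m,\qquad d_k^2\ge a^2m^2(1-\|\Pi y_{m,k}\|^2).$$

Thus at most $4m$ objects have $d_k<am/2$. Those with $am/4\le d_k<am/2$ contribute at most $16/a$ to the sum, and there are at most $a$ scales. Every remaining object of $T$ has $d_k\ge aM/2=b/2$. $\square$

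**Lemma 5.5** *Let $\zeta$ be standard normal, $0<s\le2b$, $\mu,t\in\mathbb R$ and $u,w\ge0$. Then*

$$\Pr\big(|\psi(\mu+s\zeta)-t|\le u+w|\zeta|\big)\le C(u+w)/s.$$

*Proof* On an interval $[l,l+1]$, the function $\zeta\mapsto\psi(\mu+s\zeta)$ has at most three linear pieces, each of slope $\pm s$. The event therefore occupies length at most $6(u+w(|l|+1))/s$ in that interval. Multiply by the maximum of the Gaussian density on the interval and sum over $l\in\mathbb Z$. $\square$

**Theorem 5.6** *For all $\sigma$, $1\le b\le n$, $\beta\ge1$ and nonnegative symmetric $W,W'$, the outputs $r,r'$ of the framework satisfy:*

1. $|r(i)-\sigma(i)|\le3b$ *for every $i$ and every seed;*
2. $\mathbb E\,Q_W(r)\le Cn^{2/\beta}\log^3(2b)\,\mathrm{OPT}_b(W)$;
3. $\mathbb E\,K(r,r')\le C\beta\,\dfrac bn\,d(W,W')$.

*Proof* The case $\Delta=0$ is immediate, so assume $\Delta\neq0$.

*Part 1.* We have $\sigma(i)-b\le g(i)\le\sigma(i)+2b$. So $r$ agrees with $\sigma$ on every pair with $|\sigma(i)-\sigma(j)|>3b$. This gives Part 1, and it also shows that

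$$K(r,r')\le12b/n\quad\text{for all }W,W'.\tag{6}$$

*Part 2.* Fix $\tau$ and $i\ne j$, and condition on $G(i),G(j)$. Let $J$ be the closed interval between $g(i)$ and $g(j)$, and let $\ell$ be its length. Let $N$ count the other objects whose score lies in $J$, so that $|r(i)-r(j)|\le1+N$. These objects belong to the set $T$ of those $k\ne i,j$ for which $[\sigma(k)-b,\sigma(k)+2b]$ meets $J$. We have $|T|\le\ell+3b+1$.

If $\ell>b$, then $N\le5\ell$. Otherwise $|T|\le5b$. Conditionally on $(G(u))_{u\in U}$, the variable $G(k)$ is Gaussian with standard deviation $d_k\le 2b$. Lemmas 5.4 and 5.5, with $U=\{i,j\}$, bound the conditional mean of $N$ by $C\ell$. With $U=\{i,j,k\}$, they give the same bound for the number of further objects in $J$, whatever the value of $G(k)$. So the conditional mean of $N^2$ is at most $C\ell(1+C\ell)$.

In both cases, since $\psi$ is 1-Lipschitz,

$$\mathbb E_\xi(r(i)-r(j))^2\le C(1+\mathbb E_\xi\ell^2)\le C\big(1+(h(i)-h(j))^2+\|v_i-v_j\|^2\big).$$

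Multiplying by $w_{ij}$ and summing gives

$$\mathbb E_\xi\,Q_W(r)\le C\Big(\operatorname{tr}\Delta+h^T\Delta h+a^2\sum_mm^2\operatorname{tr}(\Delta Y_m)\Big).$$

By Lemmas 5.2 and 5.3, this is at most $Cn^{2/\beta}a^3\,\mathrm{OPT}_b(W)$.

*Part 3.* By (6) we may assume that $\varepsilon=d(W,W')\le1/10$. If a pair is discordant, then $|\sigma(i)-\sigma(j)|\le3b$ and, after exchanging $i$ and $j$ if necessary,

$$|g(j)-g(i)|\le2|g(i)-g'(i)|\le2|h(i)-h'(i)|+2|\langle v_i-v_i',\xi\rangle|.\tag{7}$$

Fix $\tau$ and take $U=\{i\}$. Let $e$ be the unit vector along the component of $v_j$ orthogonal to $v_i$, and write $\xi=\zeta e+\xi^\perp$. Given $\xi^\perp$, the score $g(i)$ is fixed, $G(j)$ has the form $\mu+d_j\zeta$, and

$$|\langle v_i-v_i',\xi\rangle|\le|\langle v_i-v_i',\xi^\perp\rangle|+\|v_i-v_i'\|\,|\zeta|.$$

Apply Lemma 5.5 and average over $\xi^\perp$. The probability of (7) is at most

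$$C\big(|h(i)-h'(i)|+\|v_i-v_i'\|\big)/d_j.$$

Sum over the at most $6b$ relevant $j$ using Lemma 5.4, and then over $i$ using the Cauchy–Schwarz inequality. The expected number of discordant pairs, given $\tau$, is at most

$$C\sqrt n\Big(\|h-h'\|+a\sum_mm\,\|Y_m^{1/2}-Y_m'^{\,1/2}\|_F\Big).$$

We have $d(H,H')\le\varepsilon$ and $a\sum_mm\le2b$. By Lemma 5.2 and Theorem 5.1, the average of this expression over $\tau$ is at most $C\beta\varepsilon bn$. Dividing by $\binom n2$ completes the proof. $\square$

For the upper bound of Theorem 3.1, take $\beta=10\log n/\log\alpha$. Then $n^{2/\beta}=\alpha^{1/5}$, and $C\log^3(2b)\le\alpha^{4/5}$ when $\alpha\ge\log^4n$ and $n$ is large. The choice $\beta=\log_2n$ gives accuracy $O(\log^3n)$ with condition number $O((b/n)\log n)$.

Theorem 5.6 concerns exact minimizers. The framework uses $O(\log n)$ convex programs, and the ellipsoid method computes $h$ and the matrices $Y_m^{1/2}$ within error $\eta$ in time polynomial in the input size and $\log(1/\eta)$. By the argument for Part 3, such errors change the output with probability at most $n^{O(1)}\eta$.

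### 5.4 Quantification of uncertainty

We next translate the result to bootstrap sampling. The objects must be the same in both runs, so we resample the features. Let $X$ be nonnegative with rows $x_k^T$, and let $\Delta_k$ be the Laplacian of $x_kx_k^T$. Then $\Delta=\sum_k\Delta_k$.

**Corollary 5.7** *Suppose that $\Delta_k\preceq\rho\Delta$ for all $k$. Let $r$ be the output on $X$, and let $r^*$ be the output, with the same seed, on a bootstrap sample of the features. Then*

$$\mathbb E\,K(r,r^*)\le C\,\frac bn\big(\beta\sqrt{\rho\log n}+n^{-2}\big).$$

*Proof* Put $t=3\sqrt{\rho\log n}$. If $t>1/2$, use (6). Otherwise apply Theorem 4.2, on the range of $\Delta$, to the sampled matrices $\Delta^{-1/2}\Delta_k\Delta^{-1/2}$. With probability at least $1-2n^{-2}$, the sample is within distance $2t$ of $W$. Use Theorem 5.6 on this event and (6) on its complement. $\square$

The ordering is thus stable under resampling whenever no single feature carries more than a small polylogarithmic fraction of the Laplacian in any direction.

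Additive perturbations are handled by running the framework on $W+(\mu/n)\mathbf 1\mathbf 1^T$ for a chosen $\mu>0$. This adds $\mu(n^3-n)/12$ to the cost of every ordering. A change $E$ in the Laplacian then has relative size at most $\|E\|_2/\mu$, so

$$\mathbb E\,K(r,r')\le C\beta\,\frac bn\,\frac{\|E\|_2}{\mu},\qquad\mathbb E\,Q_W(r)\le\alpha\Big(\mathrm{OPT}_b(W)+\frac{\mu n^3}{12}\Big),$$

where $\alpha$ is the factor in Theorem 5.6. This has the form of the classical eigenvector bound, with a parameter chosen by the user in place of the eigengap.

## 6 Limits of stability

### 6.1 A lower bound for all rules

A 0-1 data matrix has the *consecutive ones property* if some ordering of the objects makes the occurrences of every feature consecutive. Such data admit a perfect seriation, yet they already force the trade-off of Theorem 3.1.

**Theorem 6.1** *Let $\alpha\ge1$ and $100\alpha\le b\le n$. For every $\alpha$-accurate rule there are two 0-1 data matrices with the consecutive ones property whose similarity matrices satisfy*

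$$d(W,W')\le\frac{\log(25\alpha)}{\log_2b-2},$$

*and whose outputs satisfy $\mathbb E\,K^\pm(r,r')\ge b/(1500n)$ under every coupling of the two seeds.*

*Proof* Let $N=2^k$ be the largest power of two not exceeding $b$. Choose a rational $q$ with $20\alpha\le q^{k-1}\le25\alpha$ and $q>1$. Since $25\alpha\le b/4<2^{k-1}$, we have $q<2$.

*The instances.* A *flag* $F$ is a chain of subspaces $S_0\subset S_1\subset\dots\subset S_k=\mathbb F_2^k$ with $\dim S_j=j$. The *level* $j_F(s)$ of $s\ne0$ is the least $j$ with $s\in S_j$.

Let $\chi_s(x)=(-1)^{s\cdot x}$. Let $\Pi_j$ be the orthogonal projection onto the span of $\{\chi_s:s\in S_j\}$, which averages over the cosets of $S_j^\perp$. Define a similarity matrix on $\mathbb F_2^k$ by

$$W_F=\Pi_0+\sum_{j=1}^{k-1}(q^j-q^{j-1})\Pi_j.$$

Its Laplacian has eigenvalue $q^{j_F(s)-1}$ on $\chi_s$ for $s\neq0$.

Take $\lfloor n/N\rfloor$ disjoint blocks of $N$ objects, each consecutive in $\sigma$. Place a copy of $W_F$ on each block and set all other similarities to zero. After multiplication by an integer independent of $F$, this matrix is $X^TX$ for a 0-1 matrix whose features are repeated indicators of cosets. This factor affects neither distances nor cost ratios, and we omit it.

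Choose $s_j\in S_j\setminus S_{j-1}$ and order each block by

$$r_F(x)=\frac{N+1}{2}-\sum_{j=1}^k2^{k-j-1}\chi_{s_j}(x).$$

This is the lexicographic order of the bits $s_1\cdot x,\dots,s_k\cdot x$. It makes every feature consecutive, and it gives an admissible ordering of all objects.

*What accuracy implies.* For an ordering of a block, let $f$ be its centered rank vector, scaled to unit length. Let $\hat f(s)$ be the coefficients of $f$ in the basis $\chi_s/\sqrt N$. The cost of the block is

$$\frac{N(N^2-1)}{12}\sum_{s\ne0}q^{j_F(s)-1}\hat f(s)^2.$$

For $r_F$ we have $\hat f(s_j)^2\le4^{1-j}$ and all other coefficients vanish, so the sum is at most 2.

Now take the ordering that the rule induces on a uniformly random block, and put $u_s(F)=(\mathbb E\hat f(s)^2)^{1/2}$. Passing to induced ranks does not increase rank differences. Hence $\sum_sq^{j_F(s)-1}u_s(F)^2\le2\alpha$, and so

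$$\sum_{s\ne0}u_s(F)^2=1,\qquad\sum_{s:\,j_F(s)=k}u_s(F)^2\le\frac1{10}.\tag{8}$$

*A random perturbation.* Choose $F$ uniformly, and choose a parity by a fair coin. For each $j\in\{1,\dots,k-1\}$ of that parity, independently replace $S_j$ by a uniform choice among the three subspaces strictly between $S_{j-1}$ and $S_{j+1}$. Call the result $F'$. The pair $(F,F')$ is exchangeable. Levels change by at most one, so the two instances are within distance $\log q$. This is at most the bound in the statement.

Fix $s\ne0$, put $\eta_s(F)=2^{-j_F(s)/2}$, and let $j=j_F(s)$.

- Suppose the chosen parity is that of $j$. If $j<k$, the level rises by one with probability $2/3$ and otherwise stays, so $\eta_s(F')/\eta_s(F)$ has mean $(1+\sqrt2)/3$. If $j=k$, the ratio is 1.
- Suppose the other parity is chosen. If $j>1$, the level falls by one with probability $1/3$ and otherwise stays, so the ratio has mean $(2+\sqrt2)/3$. If $j=1$, the ratio is 1.

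Given $F$, the mean ratio is therefore at most $0.972$ if $j<k$, and at most $1.07$ if $j=k$. The arithmetic-geometric mean inequality gives

$$2u_s(F)u_s(F')\le u_s(F)^2\frac{\eta_s(F')}{\eta_s(F)}+u_s(F')^2\frac{\eta_s(F)}{\eta_s(F')}.$$

By exchangeability and (8),

$$\mathbb E\sum_su_s(F)u_s(F')\le0.972+\frac{0.098}{10}<0.982.$$

Fix a pair $F,F'$ for which the sum is below $0.982$.

*Conclusion.* Couple the two runs arbitrarily, and use the same random block in both. By the Cauchy–Schwarz inequality,

$$\mathbb E|\langle f,f'\rangle|\le\sum_su_s(F)u_s(F')<0.982.$$

Apply (1) to the two block orderings, and again with one of them reversed. This shows that $1-|\langle f,f'\rangle|$ is at most $6K^\pm$ on the block. So the expected value of $K^\pm$ on a random block is at least $0.003$. The blocks contain a fraction

$$\frac{\lfloor n/N\rfloor\binom N2}{\binom n2}\ge\frac{N-1}{2n}\ge\frac{0.24\,b}{n}$$

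of all pairs. The numbers of concordant and of discordant pairs are each at least their sums over the blocks. Hence $\mathbb EK^\pm(r,r')\ge b/(1500n)$. $\square$

This proves the lower bound of Theorem 3.1. In particular, without supervision a bounded condition number forces an approximation factor $n^{\Omega(1)}$.

### 6.2 The need for randomization

We now take the unrestricted optimum as the benchmark, so $b=n$. The rule may still use any fixed domain knowledge.

**Theorem 6.2** *Let $b=n$ and $\alpha\ge1$. Consider an $\alpha$-accurate rule whose seed takes at most $s$ values, where $40000\,s\alpha\le n$. For every $\varepsilon>0$ there are $W,W'$ with $d(W,W')\le\varepsilon$ and*

$$\mathbb E\,K^\pm(R(W,\omega),R(W',\omega))\ge\frac1{120}.$$

*Proof* Choose a prime $p$ with $10\sqrt\alpha\le p\le20\sqrt\alpha$. Put $\ell=\lfloor n/p\rfloor$, $N=\ell p$ and $k=sp$. Since $n\ge100sp^2$, we have $k\le\ell/50$ and $N\ge0.99n$. Identify $N$ of the objects with pairs $(u,v)\in\{1,\dots,\ell\}\times\mathbb Z_p$, and call $u$ the row of the object. The remaining objects are isolated.

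*The instances.* Let $\mathcal J$ be the join of $k$ copies of the discrete set $\mathbb Z_p$. It is $(k-2)$-connected [13]. A point $z\in\mathcal J$ describes a division of $[0,\ell]$ into $k$ consecutive, possibly empty, intervals, with each nonempty interval labelled by an element of $\mathbb Z_p$. The group $\mathbb Z_p$ acts by shifting all labels.

For $c\in\mathbb Z_p$, let $\gamma_c(u,v)$ be the length of the part of $[u-1,u]$ labelled $c-v$. These numbers are continuous in $z$, and

$$\sum_c\gamma_c(i)=1,\qquad\sum_i\gamma_c(i)=\ell.$$

Put $x_c=\max(2\gamma_c-1,0)$ entrywise, and define on the $N$ objects

$$W(z)=p^{-3}\mathbf 1\mathbf 1^T+\sum_cx_cx_c^T.$$

The group permutes the $\gamma_c$ cyclically and leaves $W(z)$ unchanged. All entries are at least $p^{-3}$, so $z\mapsto W(z)$ is uniformly continuous for $d$. The supports of the $x_c$ are disjoint and have at most $\ell$ objects each. Placing each support consecutively gives

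$$\mathrm{OPT}_n(W(z))\le\frac{p^{-3}N^4}{12}+\frac{p\ell^4}{12}=\frac{p\ell^4}{6}.\tag{9}$$

*What accuracy implies.* Let $r$ be the ordering that the rule induces on the $N$ objects. Let $f$ be the vector with entries $|r(i)-(N+1)/2|/N$, centered to have mean zero. It is unchanged when $r$ is reversed, and its entries differ by at most $1/2$. A direct computation gives $\|f\|^2/N\ge1/48-1/(12N^2)\ge1/50$.

Define $m_c=\ell^{-1}\sum_i\gamma_c(i)f(i)$. Then $\sum_cm_c=0$ and

$$\frac{\|f\|^2}{N}=\frac{\|m\|^2}{p}+\frac1N\sum_c\sum_i\gamma_c(i)(f(i)-m_c)^2.\tag{10}$$

Call row $u$ *cut* if $(u-1,u)$ contains a division point. Fewer than $k$ rows are cut. Let $T_c$ be the set of objects in uncut rows with $\gamma_c=1$, so that $|T_c|\ge\ell/2$. Let $\bar f_c$ be the mean of $f$ on $T_c$.

Replacing $m_c$ by $\bar f_c$ cannot decrease the last term of (10). After this replacement, the cut rows contribute at most $kp/(4N)\le1/200$. For the uncut rows, observe that

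$$Q_{W(z)}(r)\ge N^2\sum_c|T_c|\sum_{i\in T_c}(f(i)-\bar f_c)^2.$$

By (9), their expected contribution is at most $\alpha/(3p^2)\le1/300$. Hence $\mathbb E\|m\|^2/p\ge1/100$.

*The topological step.* Let $V$ be the space of vectors in $\mathbb R^p$ with sum zero. Adding seeds of probability zero if necessary, define

$$\Phi(z)=\Big(\sqrt{\Pr(\omega)/p}\;m(z,\omega)\Big)_\omega\in V^s.$$

This map is equivariant and satisfies $\|\Phi(z)\|^2\ge1/100$. It need not be continuous. Take a fine iterated barycentric subdivision of $\mathcal J$, and interpolate the values of $\Phi$ at its vertices linearly. The interpolant is continuous and equivariant.

Since $p$ is prime, $\mathbb Z_p$ acts freely on the unit sphere of $V^s$. That sphere has dimension $s(p-1)-1\le k-2$. By Theorem 4.3 the interpolant has a zero. Thus some simplex has vertices $z_j$ and convex weights $\lambda_j$ with $\sum_j\lambda_j\Phi(z_j)=0$. Consequently

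$$\sum_{j,j'}\lambda_j\lambda_{j'}\|\Phi(z_j)-\Phi(z_{j'})\|^2=2\sum_j\lambda_j\|\Phi(z_j)\|^2\ge\frac1{50}.$$

So two vertices $z,z'$ of this simplex satisfy $\|\Phi(z)-\Phi(z')\|^2\ge1/50$.

By Jensen's inequality and the uniform continuity of the $\gamma_c$,

$$\|\Phi(z)-\Phi(z')\|^2\le\mathbb E\,\|f-f'\|^2/N+o(1)$$

as the mesh tends to zero. By (1) and invariance under reversal, $\|f-f'\|^2/N\le K^\pm(r,r')$. For a fine enough mesh we therefore have $d(W(z),W(z'))\le\varepsilon$ and $\mathbb EK^\pm(r,r')\ge1/60$. The $N$ objects account for at least half of all pairs, which gives the claim. $\square$

The case $s=1$ covers every deterministic method. This includes sorting an eigenvector of the semi-supervised Laplacian of [14], for any fixed input ordering and mixing weight. Such a method either loses a factor $\Omega(n)$ against the unrestricted optimum on some input, or has jumps of constant size.

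## 7 Related work

Our question comes from Mavroeidis and Bingham [14]. Fogel et al. [7] incorporate structural constraints into convex relaxations of 2-SUM in order to make seriation more robust. Statistical work such as [9] bounds the error in recovering a latent order under structural assumptions. Our upper bound needs no generative model.

Peng and Yoshida [15] bound the average sensitivity of spectral clustering in terms of Laplacian eigenvalues. They give the cycle as an example on which that method is unstable. Theorem 5.6 applies equally to graphs with multiple eigenvalues.

Our definition of stability follows the Lipschitz continuous algorithms of Kumabe and Yoshida [10]. They use entropy regularization with a randomly chosen weight, followed by stable rounding. Liu et al. [11] use regularizers that depend on the edge weights, and their Lipschitz bounds for vertex cuts depend on the algebraic connectivity. Both papers measure perturbations in the $\ell_1$ norm of the weights. Theorem 5.1 builds on these ideas, but handles relative perturbations in the semidefinite order without any eigenvalue assumption. Entropy and matrix $p$-norm regularizers for the spectral relaxation appear in Mahoney and Orecchia [12].

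The earlier result closest in form is that of Epasto et al. [5]. They show that choosing one of $N$ options with additive loss $\delta$ has optimal $(\ell_\infty,\ell_1)$-Lipschitz constant $\Theta(\log N/\delta)$. Applied to the logarithmic costs of all permutations, this gives only $O(n\log n/\log\alpha)$. Theorem 5.6 removes the factor $n$ for the Kendall distance. Their lower bound varies the values of the options independently, which cannot be done with ordering costs. The flags of Theorem 6.1 take its place.

Rounding a semidefinite relaxation of an ordering problem by random projection is due to Blum et al. [2]. Controlling several points at once through distances to spans goes back to the volume respecting embeddings of Feige [6]. We use both ideas, and we claim no improved approximation ratio for 2-SUM when stability is not required.

Borsuk–Ulam arguments have been used to limit replicable learning by Chase et al. [3]. The space $\mathcal J$ in Theorem 6.2 is the configuration space from necklace splitting [13].

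## 8 Discussion

We have determined, up to constant factors, the optimal condition number of distance based ordering when $b\ge n^{\Omega(1)}$ and $\log^4n\le\alpha\le b/100$. It depends on the precision of the supervision and on the required accuracy, and no eigengap enters. For rules that compete with the unrestricted optimum within a factor $o(n)$, randomization is necessary.

The results are theoretical. We have not tested the framework on paleontological data, and its convex programs cost more than one eigenvector computation.

Several questions remain open. The bounds of Theorem 3.1 differ by the factor $\log n/\log b$ when the supervision is very precise. The lower bound holds for constant $\alpha$, where we have no matching rule. Finally, the perturbations in Theorem 6.1 change some individual similarities by a constant factor, so a smaller condition number may be possible when every similarity changes only slightly.
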